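# Asymptotically Dense Basins of Cooperation and Exploitation for Long-Memory Replicator Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learners with equal abilities can end up in unequal relationships, and simulations suggest that the outcome depends delicately on their initial strategies. We prove a strong form of this dependence for the deterministic multi-memory replicator dynamics with undiscounted payoffs. In any iterated prisoner's dilemma, fix a pair of finite-memory strategies and a periodic pattern of play whose payoff is Pareto efficient and is not one of the two extremes. For every $\varepsilon>0$ and every sufficiently long memory, an open set of initial strategies within $\varepsilon$ of the given pair converges to that pattern. Thus, as memory grows, the basins of mutual cooperation and of almost total exploitation by either player all approach every initial state, including every symmetric one. More generally, in any finite game with a full-dimensional payoff set, an arbitrarily small long-memory perturbation of a fully mixed profile can select any periodic outcome with an interior payoff that benefits at least one player. The limits are local Nash equilibria. They can be made exact Nash equilibria when every player earns more than a best reply to the original profile would give. The required memory depends on $\varepsilon$, and we make no claim about the volume of the basins.

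## I. Introduction

Two people with the same abilities may become partners, or one may come to live at the other's expense. If both learn from experience, can we tell from their initial behavior which will happen? The iterated prisoner's dilemma (PD) is the standard setting for this question. Conditional strategies can sustain cooperation [1], and a fixed strategy can extort an opponent who adapts to it [2].

Fujimoto and Kaneko [3] showed that exploitation also arises when both players adapt by the same replicator rule. For players who react to the opponent's last move, they found stable asymmetric states when $T-R-P+S>0$, and their simulations revealed an intricate basin structure. They noted that exploitation had also been observed with long memories [4], where the high dimension made its stability hard to study. Their rule has since been extended to memory one [5] and to arbitrary memory [6].

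The most general convergence results we know are local. Building on [7], Ashkenazi-Golan et al. [8] proved a folk theorem for learning in discounted games: learners who start near a suitable strict equilibrium attain its payoff. This does not tell us what can be reached from a given starting point, such as coin flipping or mutual defection. Selfish gradient learners are often reported to end up defecting. Cooperation has been obtained by changing the learning rule [9] or by using populations with unequal learning rates [10]. Prescribed targets have been reached by a controller who intervenes during learning [11, 12].

In this study, we change only the initial strategies, and we change every probability by at most $\varepsilon$. With undiscounted payoffs and long enough memory, this suffices to select any efficient periodic outcome of the PD, apart from the two extremes, from any starting point. No condition on $T-R-P+S$ is needed. The result follows from a theorem on general finite games, whose proof tracks the learning dynamics from a neighborhood of the given starting point all the way to the limit.

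## II. Model

There are $N\ge2$ players. Player $i$ has a finite set $A_i$ of at least two actions. A joint action $a\in A=\prod_iA_i$, which we call a *letter*, gives the payoff vector $r(a)\in\mathbb R^N$. We assume throughout that the feasible set $F=\operatorname{conv}r(A)$ has nonempty interior.

In the PD, the letters CC, CD, DC, DD give $(R,R)$, $(S,T)$, $(T,S)$, $(P,P)$, with $T>R>P>S$ and $2R>T+S$. The assumption on $F$ then holds.

### A. Repeated game with fixed strategies

A *history* $h\in A^n$ lists the last $n$ letters, and $ha$ is the history after one more letter $a$. Under a memory-$n$ profile $x$, player $i$ chooses $a_i$ with probability $x_i(a_i|h)$, independently of the others. Shorter-memory profiles are special cases. The distance between two profiles is the largest difference between corresponding probabilities.

A fully mixed profile has a unique stationary law $\pi$ on histories. Its long-run payoff $g$ and relative value $V$ are given by
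$$g=\sum_{h,a}\pi(h)x(a|h)r(a),\qquad V(h)=\sum_a x(a|h)\,[r(a)-g+V(ha)],\tag{1}$$
where $V$ is unique up to a constant. The value of an action is
$$Q_i(h,a_i)=\sum_{a_{-i}}x_{-i}(a_{-i}|h)\,[r_i(a)-g_i+V_i(ha)].$$

### B. Learning dynamics

We use the multi-memory replicator dynamics of [6], the memory-$n$ form of the rule in [3]:
$$\dot x_i(a_i|h)=\pi(h)\,x_i(a_i|h)\,[Q_i(h,a_i)-V_i(h)].$$
Equivalently,
$$\frac{d}{dt}\log\frac{x_i(a_i|h)}{x_i(a_i'|h)}=\pi(h)\,[Q_i(h,a_i)-Q_i(h,a_i')].\tag{2}$$

A *periodic path* $\gamma$ is a periodic sequence of letters, and its payoff is the mean of $r$ over a period. Learning *converges to $\gamma$* if $x(t)$ tends to a profile that continues $\gamma$ with certainty at the histories occurring in $\gamma$ and is fully mixed at all others. Under such a limit, play from any history eventually follows $\gamma$ forever. The *basin* $\mathcal B_n(\gamma)$ is the set of fully mixed memory-$n$ profiles from which learning converges to $\gamma$.

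## III. Analysis of the selected equilibrium

### A. Outcomes reachable from a given initial state

Let $\sigma$ be a fully mixed profile of finite memory $n_0$, and let $\gamma$ be a periodic path with payoff $w$.

**Theorem 1.** *Suppose that for some player $i$,*

1. *$w_i>g_i(\sigma)$, and*
2. *some interior point $z^0$ of $F$ has $z^0_i=w_i$ and $z_j^0<w_j$ for all $j\ne i$.*

*Then, for every $\varepsilon>0$ and all sufficiently large $n$, the basin $\mathcal B_n(\gamma)$ contains a nonempty open set of profiles within $\varepsilon$ of $\sigma$. The limits from this set are local Nash equilibria: no player gains from a small change in his own memory-$n$ strategy.*

Condition 2 is automatic when $w$ is interior to $F$. The other players may end up much worse off than they were under $\sigma$.

Let $\bar g_i(\sigma)$ be the best long-run payoff that player $i$ can obtain against $\sigma_{-i}$.

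**Theorem 2.** *If $w_i>\bar g_i(\sigma)$ for every $i$, the same conclusion holds without condition 2. The open set can then be chosen so that its limits are Nash equilibria of the undiscounted repeated game, against deviations of any memory.*

**Corollary.** *Consider any PD, and let $\varepsilon>0$.*

*(a) Let $\sigma$ be any finite-memory profile, and let $\gamma$ have a Pareto-efficient payoff other than $(T,S)$ and $(S,T)$. For all large $n$, the interior of $\mathcal B_n(\gamma)$ comes within $\varepsilon$ of $\sigma$.*

*(b) Let $\gamma$ give both players more than $P$. For all large $n$, an open set of profiles within $\varepsilon$ of unconditional mutual defection converges to Nash equilibria that play $\gamma$.*

*Proof.* (a) After a small change, $\sigma$ is fully mixed, so $g(\sigma)$ is interior to $F$. Since $w$ is efficient, $w_i>g_i(\sigma)$ for some $i$. Since $S<w_i<T$, the line on which coordinate $i$ equals $w_i$ meets the interior of $F$. By efficiency, such an interior point gives the other player less than $w$ does. Theorem 1 applies.

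(b) Apply Theorem 2 to players who cooperate with a small constant probability. ∎

For example, take $(T,R,P,S)=(5,3,1,0)$ and two identical coin flippers. With long memory, arbitrarily small perturbations lead them to each of the payoffs $(3,3)$, $(4.8,0.3)$ and $(0.3,4.8)$.

### B. Construction of the initial perturbation

The idea is as follows. By Eq. (2), players learn fastest at frequent histories. A small bias repeated over many rounds can make one chosen history exponentially more frequent than all unrelated ones. We place this history on a *track* that leads into $\gamma$. Player 1 learns to follow the track because it raises his payoff. The others learn to follow it even sooner, because they receive a large bonus when someone else is the first to leave it. A second track, better for player 1 and worse for the others, grows at the same time. With the right timing, it absorbs enough of the remaining play to make leaving $\gamma$ costly for everyone.

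Several ingredients have precedents. Paying bonuses through continuation play is standard in folk theorems [13], as is using them to create indifference [14]. Our terms $b_k$ are a shaping potential [15]. Storing information in a weak statistical bias is in the spirit of Bramson and Kalikow [16]. The halt of gradient learning at unvisited histories is discussed in [8, 17].

**Conventions.** Let the player in Theorem 1 be player 1. It suffices to take $\varepsilon$ small and construct profiles within $O(\varepsilon)$ of $\sigma$. The positive constants $c,C$ may depend on the game, $\sigma$, $\gamma$ and $\varepsilon$, but not on $n$. The symbol $\asymp$ means equality up to such constants, and all asymptotic estimates are uniform as $n\to\infty$. Put
$$\ell=\lfloor n/100\rfloor,\quad k_0=n-10\ell,\quad m=2\lceil n^{1/3}\rceil,\quad t_*=\lfloor e^{n^{1/3}}\rfloor,\quad K=n^3,\quad \alpha_*=e^{n^{3/4}}.$$

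**The two cycles.** For large $\alpha$, all coordinates of $w-g(\sigma)+\alpha(w-z^0)$ are positive. Payoffs of periodic paths are dense in $F$. We can therefore fix $M\ge1$ and a periodic path with payoff $z$ near $z^0$ such that
$$z_1>w_1,\qquad w-g(\sigma)+\alpha(w-z)>0\ \text{ coordinatewise for }M\le\alpha\le4M.\tag{3}$$
We call this path the *backstop* $B$, and $\gamma$ the *goal* $G$. For $\nu\in\{G,B\}$, let $p_\nu$ be the minimal period, and put $z^G=w$ and $z^B=z$.

**The tracks.** Let $\rho<1$ be the largest geometric mean of the letter probabilities of $\sigma$ along a periodic path, attained by a path $\zeta$. Define an infinite word $\omega^\nu$ as follows. Its first $n$ letters follow $\zeta$, except for *tags* at the multiples of $\lfloor\sqrt n\rfloor$. Afterwards it follows the periodic path $\nu$. We identify positions $k,k'\ge n$ that are congruent modulo $p_\nu$. The tags can be chosen so that any $\ell$ consecutive letters determine both $\nu$ and the position of the last of them (Supporting Information, S2).

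A history is *on track $\nu$ at position $k\ge k_0$* if it consists of the last $n$ letters of a word ending in $\omega^\nu_1\cdots\omega^\nu_k$. The letter $\omega^\nu_{k+1}$ and its component actions are then called *correct*. A track has three parts:

- The *ramp* consists of the histories at positions $k<n$. Such a history is *early* if $k<n-\sqrt n$.
- The *cycle* consists of the $p_\nu$ histories of the periodic path $\nu$.
- The *line* consists of the remaining histories, at most $n$ in number. It begins at $W_\nu=\omega_1^\nu\cdots\omega_n^\nu$.

A *wake* history of *age* $j$, where $1\le j<4\ell$, is obtained from a track history by appending $j$ letters of which the first is incorrect. Track and wake histories are *marked*, and $U$ denotes the set of unmarked histories. A marked history determines its track, its position or exit position, and its age (S2). Wake histories of age below $\ell$ are called *quiet*. All other histories off the tracks are called *frozen*.

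**The bonuses.** The next lemma, proved in S1, shows that a small perturbation can make very large payments.

**Lemma 1.** *There is a memory-$m$ profile $\sigma'$, with stationary law $\pi'$ on $A^n$, payoff $g'$, and relative value $V'$ normalized by $\pi'(V')=0$, that has the following properties.*

*(a) $g'=g(\sigma)+o(1)$ and $|V'|\le t_*$. From any start, the law of the history after $t_*/2$ or more rounds is within $e^{-n}$ of $\pi'$ in total variation.*

*(b) There is a vector $Y^*=O(t_*)$ such that, for every starting history and every $y\in\mathbb R^N$ with $|y|\le n^4$, some plan for the next $3\ell$ rounds satisfies*
$$\mathbb E\Big[\sum_{t=1}^{3\ell}(r(a_t)-g')+V'(h_{3\ell})\Big]=Y^*+y+O(e^{-cn}).$$
*The plan depends only on $y$, the last $n_0$ starting letters, and the letters it has produced.*

*(c) Under $\sigma'$ and these plans, players randomize independently, and each letter probability is within a factor $e^{\varepsilon/2000}$ of its value under $\sigma$.*

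For position $k$ of track $\nu$, put
$$b_k=-\sum_{l\le k}\big(r(\omega^\nu_l)-z^\nu\big).$$
This is $O(n)$ and agrees at identified positions. For an incorrect letter $a$, let $\chi_i(a)=1$ if $i\ge2$ and $a_i$ is correct, and let $\chi_i(a)=0$ otherwise.

**The initial profile $x^0$.**

- On $U$, play $\sigma'$.
- On lines, cycles and quiet histories, play $\sigma$.
- After leaving position $k$ with the letters $v_1,\dots,v_\ell$, follow for the rest of the wake the plan of Lemma 1 with
$$y=b_k+K\chi(v_1)-\sum_{t\le\ell}(r(v_t)-g').\tag{4}$$
- On ramp $\nu$, play $\sigma$, but multiply the probability of player 1's correct action by $e^{\varepsilon_\nu}$ and scale his other probabilities down proportionally.

It remains to choose $\varepsilon_\nu$. Let $E_\nu$ be the set of histories at position $k_0$, and define the *source strength*
$$\lambda_\nu(x)=\sum_{h\in E_\nu}\pi'(h)\Pr_x(\text{play from }h\text{ follows the ramp to }W_\nu).$$
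Its initial value is $\lambda^0_\nu=\rho^n\exp(10\ell\varepsilon_\nu+\theta_\nu)$, where $\theta_\nu$ does not depend on $\varepsilon_\nu$ and $|\theta_\nu|\le\varepsilon n/1000$. Put $\lambda=\rho^ne^{10\ell\varepsilon}$. For a parameter $|s|\le n^{2/3}$, choose $\varepsilon_\nu\in[0.9\varepsilon,1.1\varepsilon]$ so that
$$\lambda_G^0=\lambda,\qquad\lambda_B^0=e^s\lambda.\tag{5}$$
Then $x^0$ is within $O(\varepsilon)$ of $\sigma$ and depends continuously on $s$.

### C. Frequencies and incentives

At a track history $h$, the *gain* $\Delta_i(h,a_i)$ is the log-odds of player $i$'s correct action against an incorrect action $a_i$, minus its value under $x^0$. A fully mixed profile is *admissible* if:

- **(A1)** At frozen histories, its log-probabilities are within $e^{-c_1n}$ of those of $x^0$.
- **(A2)** At quiet and early histories, they are within $1/n$.
- **(A3)** All gains are at least $-2/n$.

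The constant $c_1$ is fixed after Lemma 2. By (A3), correct letters have probability at least $c$.

For a track history $h$, let $h^+$ be its correct successor and $f_h$ the probability of an incorrect letter. Let $L(h)$ be the expected number of rounds played on the track starting from $h$, including the round of exit. Let $q(h)$ be the expectation of $\chi$ at that exit. We also use the following notation.

| Symbol | Meaning |
|---|---|
| $u$ | $\pi(U)$ |
| $\alpha_\nu$ | stationary mass of cycle $\nu$, divided by $u$ |
| $\delta_\nu$ | sum of $f_h$ over cycle $\nu$ |
| $J_\nu$ | stationary rate of entering cycle $\nu$ |
| $\Lambda_\nu$ | $\pi(W_\nu)$ |
| $\psi_\nu$ | probability of following the line from $W_\nu$ into the cycle |

Apply $\pi(h^+)\ge(1-f_h)\pi(h)$ around a cycle, and equate inflow with outflow. For $h$ on cycle $\nu$, we obtain
$$\pi(h)\asymp u\alpha_\nu\asymp J_\nu/\delta_\nu,\qquad L(h)\asymp1/\delta_\nu,\qquad J_\nu=(1+O(\delta_\nu))\,u\alpha_\nu\delta_\nu/p_\nu.\tag{6}$$
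Everywhere on the track, $L\le Cn+C/\delta_\nu$. The next two lemmas hold for all admissible profiles and are proved in S3 and S4.

**Lemma 2.** *(a) We have $c\lambda^0_\nu\le\lambda_\nu\le e^{C\sqrt n}\lambda^0_\nu$ and*
$$\Lambda_\nu=(1+o(1))u\lambda_\nu,\qquad J_\nu=\Lambda_\nu\psi_\nu+O(e^{-cn}\lambda u),\qquad J_\nu\le e^{-cn}u.$$

*(b) Off the cycles, $\pi(h)\le e^{o(n)}\lambda u$. At early histories of track $\nu$, $\pi(h)\le e^{-c\sqrt n}\Lambda_\nu$. At frozen histories, $\pi(h)\le e^{-c_0n}\lambda u$, where $c_0>0$ does not depend on $c_1$.*

*(c) We have $1/u=1+\alpha_G+\alpha_B+o(1)$ and*
$$w-g=u\,[\,w-g(\sigma)+\alpha_B(w-z)+o(1)\,].\tag{7}$$

We fix $c_1=c_0/2$. By Eq. (6) and Lemma 2(a), $\alpha_\nu\delta_\nu\le e^{-cn}$, and
$$\alpha_\nu=(1+o(1))\,p_\nu\lambda_\nu\psi_\nu/\delta_\nu\qquad\text{whenever }\psi_\nu\ge c\text{ and }\delta_\nu=o(1).\tag{8}$$

**Lemma 3.** *Put $\Omega=t_*+\sum_\nu|z^\nu-g|/\delta_\nu$. At every history, a player's action values differ by at most $C\Omega$. At quiet histories they differ by $O(e^{-cn}\Omega)$. At a history $h$ of track $\nu$, the value of player $i$'s correct action exceeds that of any other action by*
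$$y_i\big[(z_i^\nu-g_i)L(h^+)+Kq_i(h^+)\big]+(1-y_i)K\mathbf 1_{i\ge2}+O(e^{-cn}\Omega),\tag{9}$$
*where $y_i$ is the probability that all the other players act correctly.*

### D. Stability of the selected relationship

Once the backstop has the right weight and the goal has much more, learning completes the goal cycle and changes almost nothing else.

**Lemma 4.** *Suppose that $x$ satisfies (A1)–(A3) with half the tolerances, that $\psi_G$ and $\psi_B$ exceed a fixed positive constant, and that*
$$\alpha_G\ge\alpha_*/2,\qquad1.5M\le\alpha_B\le3.5M.$$
*For large $n$, learning from $x$ converges to $\gamma$, and the limit is a local Nash equilibrium.*

*Proof.* Follow the trajectory as long as (A1) holds, the log-probabilities off the goal cycle have moved by at most $n^{-2}$, and no gain on that cycle has fallen by more than $n^{-2}$. During this time the profile is admissible. The quantities $\lambda_\nu$, $\psi_\nu$ and $\delta_B$ change by factors $1+o(1)$. By Eq. (8), $M\le\alpha_B\le4M$ and $\alpha_G\ge\alpha_*/3$.

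Equations (3), (7) and (8) give $w_i-g_i\asymp u\asymp1/\alpha_G\asymp\delta_G/\lambda_G$ for every player. Writing $\lambda_G$ for its starting value, we get
$$(w_i-g_i)/\delta_G\asymp1/\lambda_G,\qquad\Omega\le t_*+C/\lambda_G+C/\lambda_B\le e^{2n^{2/3}}/\lambda_G.$$
By Eqs. (2), (6) and (9), every gain on the goal cycle grows at rate at least $c/\lambda_G$. Thus $\delta_G$ decays exponentially, and $u(t)\le C\alpha_*^{-1}e^{-ct/\lambda_G}$.

Every other history has $\pi(h)\le Cu$. The total variation of its log-probabilities is therefore at most
$$C\int u\,\Omega\,dt\le Ce^{2n^{2/3}}/\alpha_*=o(n^{-2}).$$
At frozen histories there is an additional factor $e^{-c_0n}$. Hence none of the three conditions ever fails, and the trajectory converges to $\gamma$.

Let $x^*$ be the limit. Near $x^*$ the chain has a single recurrent class, so differences of action values are continuous there. At $x^*$, they strictly favor the correct actions on the goal cycle. Let $x'$ be a small deviation by player $i$. Let $x''$ agree with $x^*$ on the goal cycle and with $x'$ elsewhere. Then $g(x'')=w$, and Eq. (1) gives
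$$g_i(x')-w_i=\sum_h\pi_{x'}(h)\sum_{a_i}(x_i'-x_i'')(a_i|h)\,Q_i^{x''}(h,a_i)\le0.\qquad∎$$

## IV. Transient dynamics toward the selected equilibrium

### A. Growth of the two cycles

We follow learning from $x^0$ inside the *box* defined by $\alpha_G<2\alpha_*$ and $\alpha_B<3M$. Initially both $\alpha_\nu$ are $o(1)$.

**Lemma 5.** *For every $|s|\le n^{2/3}$, the trajectory leaves the box in finite time. Until then:*

*(a) It satisfies (A1)–(A3) with one third of the tolerances.*

*(b) $\int\Lambda_\nu\,dt\le Cn^5$.*

*(c) If $\alpha_\nu(t)\ge1$, then $\int_0^t\Lambda_\nu\ge c$. Moreover, for $t'\ge t$ we have $\psi_\nu(t')\ge c$ and $\alpha_\nu(t')\ge(1-o(1))\alpha_\nu(t)$.*

*Proof.* Consider the maximal time interval on which the trajectory is in the box and satisfies (A1), (A2) and
$$\Delta_1(h,a_1)\ge-\frac1n,\qquad\Delta_i(h,a_i)\ge\Delta_1(h,a_1)-\frac1n\quad(i\ge2),\tag{10}$$
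$$I(t):=\int_0^t\lambda\,(\delta_G^{-2}+\delta_B^{-2})\,dt'\le e^{n^{0.9}}.\tag{11}$$
Here (10) is required for all track histories and incorrect actions. It implies (A3). We show that all these bounds hold with room to spare.

*Step 1: Incentives.* Put $\kappa_\nu=z_1^\nu-g_1$. The first coordinate in Eq. (3) decreases in $\alpha$, so it is positive on all of $[0,4M]$. Equation (7) then gives $\kappa_G\asymp u\asymp1/(1+\alpha_G)$ and $|w-g|\le Cu$. Also, $\kappa_B\ge z_1-w_1$. Using $\alpha_G\delta_G\le1$, we obtain
$$|z^\nu-g|\le C\kappa_\nu,\qquad\kappa_\nu\ge cu\ge c/\alpha_*,\qquad\kappa_\nu/\delta_\nu\ge c.\tag{12}$$

By Eq. (6) and Lemma 2, every history satisfies $\pi(h)\Omega\le e^{o(n)}\dot I$. The error terms in Lemma 3 therefore change any log-odds by at most $\eta=e^{-cn}$ in total. This settles (A2) at quiet histories. At frozen histories the total change is at most $e^{-c_0n+o(n)}$, which settles (A1).

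Now fix a track and drop the index $\nu$. By Eq. (10), $f_h$ is comparable to player 1's odds of acting incorrectly, and to the probability that he alone does so. Hence $q_i\ge c$ for $i\ge2$. Define
$$X_h=\int_0^t\pi(h)\,dt',\qquad\Theta_h=\int_0^t\kappa\,\pi(h)L(h^+)\,dt'.$$
Let square brackets denote increments over any interval $[t,t']$. Equations (2), (9) and (12) give
$$c[\Theta_h]-\eta\le[\Delta_1]\le[\Theta_h]+\eta,\tag{13}$$
$$[\Delta_i-\Delta_1]\ge cK[X_h]-C[\Theta_h]-2\eta\qquad(i\ge2).\tag{14}$$
From Eq. (13),
$$f_h\ge ce^{-\Theta_h},\qquad f_h(t')\le Cf_h(t)e^{-c[\Theta_h]},\qquad\int_t^{t'}f_h\,d\Theta_h\le Cf_h(t).\tag{15}$$

On the cycle, $\dot\Theta_h\asymp\kappa J/\delta^2$. Play passing through $W$ either reaches the cycle or leaves the line, so $\Lambda\le J+\sum_{\text{line}}\pi(h)f_h$. Summing the last bound in (15) over the cycle, and then over the line, yields
$$\int_t^{t'}\kappa J/\delta\le C\delta(t),\qquad\int\kappa\Lambda\le Cn.\tag{16}$$

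*Step 2: The line becomes reliable.* Let $t_\nu$ be the first time at which $\delta=n^{-2}$, and suppose that it occurs. By Eq. (15), $\delta\le Cn^{-2}$ afterwards. For $h$ on the cycle, $\Theta_h$ passes 1 before $t_\nu$, and $\delta\ge c$ while $\Theta_h\le1$. Hence $\int_0^{t_\nu}\kappa J\ge c$. By Lemma 2(a) and Eqs. (6) and (11),
$$\int_0^{t_\nu}\kappa\Lambda\psi\ge c,\qquad X_h(t_\nu)\ge c\ \text{ on the cycle}.\tag{17}$$

A line history that is $j$ steps from the cycle satisfies $\pi(h)L(h^+)\ge j\Lambda\psi$. After $t_\nu$ it therefore has $\Theta_h\ge cj$, and so $f_h\le\min(1-c,\,Ce^{-cj})$. Thus, after $t_\nu$,
$$\psi\ge c,\qquad J\asymp\Lambda,\qquad\delta\ge cJ\ge e^{-Cn}.$$
The quantities $\Theta_h$ on the cycle are comparable to one another. Equation (15) and the last inequality show that they are at most $Cn$.

*Step 3: The total amount of learning is bounded.* Use Eq. (16) before $t_\nu$ and Step 2 after it. Whether or not $t_\nu$ occurs,
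$$\int\kappa\Lambda\,\delta^{-2}\le Cn^5.\tag{18}$$
With Eq. (12), this proves (b). Since $\kappa\Lambda\ge c\lambda e^{-n^{2/3}}\alpha_*^{-2}$, it also gives $I\le e^{3n^{3/4}}$, which improves (11).

At an early history, the main terms in Eq. (9) are at most $CK\kappa/\delta$ in absolute value. By Lemma 2(b) and Eq. (18), its log-odds move by at most $Ce^{-c\sqrt n}Kn^5+\eta=o(1/n)$. This settles the rest of (A2).

*Step 4: The other players stay ahead of player 1.* Before $t_\nu$, we have $\dot\Theta_h\le Cn^2\pi(h)$ on the whole track. Off the cycle, the rate at which play passes through $h$ and goes on to the cycle is at most $J$. Hence
$$\pi(h)L(h^+)\le Cn\,\pi(h)+CJ/\delta.$$
Use this bound after $t_\nu$, together with Eq. (16). For $h$ off the cycle and every time interval, we get $[\Theta_h]\le Cn^2[X_h]+Cn^{-2}$. As $K=n^3$, Eq. (14) gives
$$[\Delta_i-\Delta_1]\ge-Cn^{-2}.\tag{19}$$
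On the cycle, the same bound holds before $t_\nu$. Afterwards $X_h\ge c$ and $\Theta_h\le Cn$, so
$$\Delta_i-\Delta_1\ge cn^3.\tag{20}$$
Together with Eq. (13), these bounds improve (10) and prove (a).

Since $\delta_\nu\ge e^{-Cn}$, the log-odds move at bounded speed, and the solution remains fully mixed. Our interval can thus end only by an exit from the box. It is finite because $I(t)\ge c\lambda t$.

*Step 5: The cycles do not shrink.* Before $t_\nu$, we have $\alpha_\nu\le n^2e^{-cn}$. Thus $\alpha_\nu(t)\ge1$ implies $t\ge t_\nu$, and Step 2 gives the first two claims of (c).

By Eqs. (13) and (19), each correct-letter probability off the cycle retains a fraction $1-Cn^{-2}$ of its value at time $t$. Therefore $\lambda_\nu\psi_\nu$ retains a fraction $1-o(1)$. By Eq. (20), $\delta_\nu$ equals $1+o(1)$ times the sum, over the cycle, of player 1's odds of acting incorrectly. By Eq. (13), this sum grows by a factor of at most $e^\eta$. Equation (8) now gives the last claim. ∎

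### B. Basin structure

*Proof of Theorem 1.* Let $\Sigma_G$ be the set of $s\in[-n^{2/3},n^{2/3}]$ for which $\alpha_G>\alpha_*$ at some time before the exit from the box. Define $\Sigma_B$ in the same way with the condition $\alpha_B>2M$. Both sets are relatively open, and by Lemma 5 they cover the interval.

At $s=-n^{2/3}$, Eq. (5) and Lemma 2(a) give $\Lambda_B\le e^{-n^{2/3}+C\sqrt n}\Lambda_G$. By Lemma 5(b), $\int\Lambda_B=o(1)$. By Lemma 5(c), $\alpha_B$ stays below 1, so this endpoint belongs to $\Sigma_G$. The same argument places the other endpoint in $\Sigma_B$. Since the interval is connected, some $s$ belongs to both sets.

For this $s$, take one time witnessing each membership, and let $t_0$ be the later one. By Lemma 5, $x(t_0)$ satisfies the hypotheses of Lemma 4 with strict inequalities. By continuous dependence on initial conditions, the same holds for all initial profiles in a neighborhood of $x^0$. ∎

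*Proof of Theorem 2.* Here $w>g(\sigma)$ coordinatewise, so the second inequality in (3) holds with $\alpha=0$. Omit the backstop from the construction and put $\alpha_B=0$. Lemmas 2–5 hold with every term and condition involving $B$ deleted. The trajectory must leave the box through $\alpha_G=2\alpha_*$, and Lemma 4 gives an open set that converges to $\gamma$.

Let player $i$ deviate arbitrarily from one of the limits. Playing against $\sigma_{-i}$ is a finite communicating Markov decision problem. Its average-reward optimality equation has a solution [18], so there is a function $\phi$ of the last $n_0$ letters with
$$\sum_{a_{-i}}\sigma_{-i}(a_{-i}|h)\,[r_i(a)+\phi(ha)]\le\bar g_i(\sigma)+\phi(h)\qquad\text{for all }h,a_i.$$
Put $\xi_t=r_i(a_t)-w_i+\phi(h_t)-\phi(h_{t-1})$. On $U$, the other players remain within $O(\varepsilon)$ of $\sigma$. For small $\varepsilon$, each round played from $U$ therefore has $\mathbb E[\xi_t\mid\text{past}]\le-c$. Each stay among marked histories contributes at most $Cn$ to $\sum\xi_t$, because $b_k=O(n)$.

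A stay beginning after round $n$ is preceded by $0.8n$ unmarked rounds. During these, one of $O(n)$ specified words of length at least $0.75n$ must be produced (S2). The other players randomize on $U$, so this has conditional probability at most $e^{-cn}$, whatever player $i$ does. If $Z$ counts the unmarked rounds up to any given horizon, then
$$\mathbb E\sum\xi_t\le Cn+(Cne^{-cn}-c)\,\mathbb EZ\le Cn.$$
The upper limit of the deviator's expected average payoff is thus at most $w_i$. ∎

## V. Summary and discussion

We have shown that, as memory grows, the basins of mutual cooperation and of almost total exploitation by either player come arbitrarily close to every pair of strategies in the undiscounted PD. Knowing the initial strategies to any fixed precision therefore cannot determine who will exploit whom when memory is long. The initial payoffs give no warning either, since Lemma 2(c) gives $g(x^0)=g(\sigma)+o(1)$. This resembles the unrefinable folk theorem of Weinstein and Yildiz [19], in which small perturbations of beliefs select the outcome. Here the selection is made by learning, and the outcome need not be individually rational.

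The mechanism differs from that of the reactive model in [3]. It does not require $T-R-P+S>0$, and the exploited player can receive less than $P$. Such a player would gain by defecting always. A small deviation, however, only increases the time spent in the backstop, where he fares even worse.

The results have limits. They concern the exact flow (2), without discounting or forced exploration. Our open sets are very small, and we say nothing about random initialization. Growing memory is necessary, since at a fixed memory two disjoint open sets cannot both be dense. We also leave open whether outcomes that harm every player can be selected in the same way.

## Supporting Information

### S1. Large payments from small perturbations (Lemma 1)

The payoffs of memory-$n_0$ profiles near $\sigma$ affinely span $\mathbb R^N$. Otherwise $\xi\cdot g$ would be locally constant for some $\xi\ne0$. Being a rational function, it would be constant on all fully mixed profiles. Then $\xi\cdot r$ would be constant, contrary to the assumption on $F$. Fix profiles $\sigma^0=\sigma,\sigma^1,\dots,\sigma^N$, close enough to $\sigma$ for (c), with affinely independent payoffs $g^0,\dots,g^N$.

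Let the *keyword* be a fixed letter repeated $\lceil n^{1/4}\rceil$ times. If the last $m$ letters contain the keyword, $\sigma'$ plays $\sigma^0$. Otherwise it plays the $\sigma^j$ whose payoff is nearest to the mean payoff of the last $m/2$ letters, with ties broken in a fixed order.

Put $t_1=\lceil e^{n^{0.3}}\rceil$, and consider $t_1$ rounds of any play that switches among the $\sigma^j$. Outside an event of probability $e^{-cm}$, two things hold:

- Every block of $m/2$ rounds played under a single $\sigma^j$ has mean payoff nearest to $g^j$. This follows from Eq. (1), Azuma's inequality and a union bound.
- The keyword is produced within $t_1/2$ rounds, since each attempt succeeds with probability at least $e^{-Cn^{1/4}}$.

The keyword stays among the last $m$ letters for at least $m/2$ rounds. On this event, $\sigma'$ therefore plays $\sigma$ from the first keyword it produces until round $t_1$. From any start, the law of $h_{t_1}$ is thus within $e^{-cm}$ of the stationary law of $\sigma$. This gives $g'=g(\sigma)+o(1)$, the bound $|V'|\le Ct_1$, and, by iteration, the mixing claim. This proves (a).

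Let the policy $\Pi^j$ play $\sigma^j$ until it has produced the keyword, and $\sigma^0$ afterwards. Starting from the stationary law of $\sigma$, put
$$Y^j=\mathbb E_{\Pi^j}\Big[\sum_{t\le\ell}(r(a_t)-g')+V'(h_\ell)\Big].$$
On the event above, $\Pi^j$ agrees with $\sigma'$ after its first $m$ rounds. By Eq. (1), replacing $\ell$ by $t_1$ changes $Y^j$ by $O(t_1e^{-cm})=o(1)$. The terms $\mathbb EV'(h_{t_1})$ agree for all $j$ up to $o(1)$. Optional stopping then gives
$$Y^j-Y^0=\tau_j(g^j-g^0)+O(1),$$
where $\tau_j\ge e^{cn^{1/4}}$ is the expected time to the keyword, truncated at $t_1$. The convex hull of the $Y^j$ contains points $Y^0+n^5(g^j-g^0)+o(1)$. Hence it contains a ball of radius $2n^4$. Let $Y^*$ be its center.

For (b), play $\sigma$ for $2\ell$ rounds and then $\Pi^j$ for $\ell$ rounds, where $j$ is a function of the first $\ell$ letters. Each word of length $\ell$ has probability at most $e^{-cn}$. We can therefore give $j$ any prescribed distribution, up to $O(e^{-cn})$. The second block of $\ell$ rounds returns the last $n_0$ letters to their stationary law, up to $e^{-cn}$, whatever the value of $j$. The first $2\ell$ rounds contribute a known vector of size $O(n)$, which is absorbed by the choice of distribution. ∎

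### S2. Recognition of marked histories

Choose the tags independently and uniformly from $A$. Compare two different windows of $\ell$ letters in $\omega^G$ and $\omega^B$.

If both end at or after position $n+\ell/2$, their last halves are periodic. They can agree only if they have the same $\nu$ and the same phase, because $z\ne w$ and the periods are minimal.

Otherwise one window contains at least $c\sqrt n$ tags. Reveal the tags in an order that exposes each of these after the letter with which it is compared. The windows agree with probability at most $|A|^{-c\sqrt n}$. Up to periodicity there are $O(n^2)$ pairs, so some choice of tags has the required property.

In a marked history, the $\ell$ letters ending $4\ell$ rounds ago belong to $\omega^\nu$. They determine $\nu$, their position, and the correct continuation. They therefore determine the first incorrect letter, if there is one. This shows that $x^0$ is well defined.

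Suppose that an incorrect letter is played in round 1. Together with its $\ell$ predecessors, it forms a word that occurs in neither $\omega^\nu$. If the history in round $t$ is marked, the letters of rounds $(t-k_0,\,t-4\ell+1]$ do occur consecutively in some $\omega^\nu$. Hence the history is unmarked for $4\ell\le t\le k_0-\ell$.

Call a step from $U$ to a marked history an *entry*. We conclude that every entry is preceded by at least $0.8n$ unmarked rounds. During them, one of the $O(n)$ subwords of length $\lceil0.75n\rceil$ of $\omega^G$ and $\omega^B$ is produced.

Finally, a word of length $j$ has probability at most $C\rho^j$ under $\sigma$. To see this, split its walk on $A^{n_0}$ into cycles and a simple path. Each tag affects at most $n_0+1$ letter probabilities. This gives the estimate of $\lambda_\nu^0$ in Section III B, and
$$\Pr_{x^0}(\text{play follows the ramp from position }k\text{ to }W_\nu)\ge c\,(\rho e^{\varepsilon/2})^{n-k}.\tag{S1}$$
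This probability is the same for all histories at position $k$.

### S3. Stationary frequencies (Lemma 2)

Put $\bar\rho=\rho e^{\varepsilon/1000}$, so that $\bar\rho^n\le e^{-cn}\lambda$. For small $\varepsilon$, we also have $\rho e^{\varepsilon/2}<1$ and $\bar\rho^{1.4n}\le e^{-cn}\pi'(E_\nu)$. Under an admissible profile, a word of length $j$ is produced from histories off the tracks with probability at most $C\bar\rho^j$.

Let $\Phi$ be the stationary rate of entries, which equals the rate of returns to $U$. By S2, $\Phi\le Cn\bar\rho^{0.75n}u$. Call an entry *clean* if the preceding $n$ histories are unmarked. Any other entry follows a return to $U$ within $n$ rounds. Therefore
$$\text{total rate of unclean entries}\le n\Phi\cdot Cn\bar\rho^{0.75n}\le\bar\rho^{1.4n}u.\tag{S2}$$
The same argument applies to the chain of $\sigma'$. Clean entries at any one history have rate at most $C\bar\rho^nu$.

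Let $\mu$ be $\pi$ conditioned on $U$. One step of $\sigma'$ moves $\mu$ by at most $C(e^{-c_1n}+\Phi/u)$ in total variation. Taking $t_*$ steps and using Lemma 1(a), we get
$$\|\mu-\pi'\|\le e^{-cn}.\tag{S3}$$

*Part (c).* Each entry is followed by at most $2n$ marked rounds off the cycles, so those histories have total mass $o(u)$. By Eq. (S3), $U$ contributes $u(g(\sigma)+o(1))$ to $g$. Cycle $\nu$ contributes $u\alpha_\nu z^\nu+O(J_\nu)$, and $J_\nu\le\Phi\le e^{-cn}u$. Both formulas follow.

*Part (a).* By (A2) and (A3), the probability of completing the ramp from any $h\in E_\nu$ lies between $c$ and $e^{C\sqrt n}$ times its initial value. This gives the bounds on $\lambda_\nu$.

Histories in $E_\nu$ are reached only by entries. Since $\sigma'$ has memory $m$, it produces the $n$-letter word $h$ from any start with probability at most $e^{Cm}\pi'(h)$. Consequently,
$$\text{rate of clean entries at }h\le e^{Cm}u\,\pi'(h).\tag{S4}$$
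Compare clean entries under $x$ and $\sigma'$ by conditioning on the history $n$ rounds earlier. Using (A1) and Eqs. (S2) and (S3), we obtain
$$\sum_{h\in E_\nu}|\pi(h)/u-\pi'(h)|\le e^{-cn}\pi'(E_\nu).$$
Every visit to $W_\nu$ comes along the ramp from $E_\nu$. The completion probabilities differ by a factor of at most $e^{C\sqrt n}$, so $\Lambda_\nu=(1+o(1))u\lambda_\nu$.

The only other way to reach the cycle is through an entry directly onto the line or the cycle. These entries have total rate at most $Cn\bar\rho^nu$. This proves the formula for $J_\nu$.

*Part (b).* Call a track history *late* if it is not early. By Eqs. (S1), (S2), (S4) and (A2), play reaches the late histories at total rate at most $e^{o(n)}\lambda u$. A late history off the cycles is visited at most once per passage, so it has at most this mass.

Now let $h$ not be late. Split $\pi(h)$ according to the number $j\ge0$ of rounds since play was last on a track.

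- All $j>n$ together contribute at most $C\bar\rho^nu$.
- A given $j\le n$, with the last track history late, contributes at most $e^{o(n)}\lambda u\,\bar\rho^j$.
- Suppose that $j\le n$ and that the last track history was early, at position $k$. Then $h$ specifies $j$ letters after $\omega_k^\nu$ and $\max(n-k-j,0)$ letters before $\omega^\nu_1$. By Eqs. (S1), (S4) and (A2), passages with a clean entry contribute at most
$$e^{Cm}u\lambda^0_\nu\,\frac{\bar\rho^{\max(n-k,j)}}{(\rho e^{\varepsilon/2})^{n-k}}\le e^{Cm}u\lambda^0_\nu\,e^{-c\max(n-k,j)}.$$
The other passages are bounded by Eq. (S2).

Summing over $j$ and $k$ proves the general bound. An early history has $j=0$ and $n-k>\sqrt n\gg m$, which proves the second bound. A frozen history has $j\ge\ell$, which proves the third. The exponent $c_0$ does not depend on $c_1$, because Eq. (S3) was not used for this bound. ∎

### S4. Values of actions (Lemma 3)

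Normalize $V$ by $\pi'(V)=0$, and let $\|V\|$ be its supremum norm.

Start from a wake history $h$ of age at least $\ell$. Compare play with a reference process that follows $x^0$ to the end of this wake and $\sigma'$ afterwards. By (A1) and S2, the two can be coupled for $t_*$ rounds with failure probability at most $e^{-cn}$. Iterating Eq. (1) and using Lemma 1(a) gives
$$V(h)=V^{\rm ref}(h)+t_*(g'-g)+O\big(e^{-cn}(1+\|V\|)\big).$$
Here $V^{\rm ref}(h)=O(t_*)$ is the reference expectation of the sum of $r-g'$ over the rest of the wake, plus $V'$ at its end.

By Eq. (4), for every track history $h$ at position $k$ and every word $v$ of length $\ell$ with $v_1$ incorrect,
$$\sum_{t\le\ell}(r(v_t)-g)+V(hv)=Y+b_k+K\chi(v_1)+O\big(e^{-cn}(1+\|V\|)\big).\tag{S5}$$
The vector $Y=Y^*+(t_*+\ell)(g'-g)$ is the same for all $h$ and $v$. The main term does not involve $v_2,\dots,v_\ell$. Up to the stated error, all actions at a quiet history therefore have equal values, and an incorrect letter $a$ at position $k$ has value $Y+b_k+K\chi(a)$.

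Sum the payoffs along the track until the exit, using $r(\omega^\nu_{k+1})+b_{k+1}-b_k=z^\nu$. With the same error,
$$V(h)=Y+b_k+(L(h)-1)(z^\nu-g)+Kq(h).$$
The correct letter thus has value $Y+b_k+L(h^+)(z^\nu-g)+Kq(h^+)$. Averaging over the other players' actions gives Eq. (9), with $1+\|V\|$ in place of $\Omega$.

It remains to show that $\|V\|\le C\Omega$. The formulas above give $|V|\le C\Omega+o(\|V\|)$ at all marked histories. From an unmarked history, iterate Eq. (1) until play becomes marked or $t_*$ rounds have passed. The final law, restricted to the second event, is dominated by $\pi'$ up to an error $e^{-cn}$. Since $\pi'(V)=0$, the integral of each coordinate of $V$ against a measure dominated by $\pi'$ is at most $\|V\|/2$ in absolute value. Hence $\|V\|\le C\Omega+(1/2+o(1))\|V\|$, as required. ∎
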